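# A Short Regret Analysis for Sequential Games versus Unknown Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Sessa, Bogunovic, Kamgarpour and Krause proposed StackelUCB for repeated sequential games in which the opponent's response function is unknown and its type is adversarial. Their regret theorem is assembled from three imported results: a kernel confidence bound, a bound on the sum of posterior variances, and a high-probability guarantee for multiplicative weights. We give a short proof that imports none of them. A single Gram–Schmidt orthogonalization, followed by Bessel's inequality, supplies all the linear algebra, and the remaining steps are scalar. We obtain the same bound with the same constants, for every confidence parameter above a threshold slightly smaller than the usual one. For regularization $\lambda=1$ this contains the published theorem. For $\lambda>1$ the published confidence parameter lacks a factor $\sqrt\lambda$. We show that the printed statement is then false, and we prove it with the factor restored.

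## 1 Introduction

A traffic authority that routes a fleet, or a ranger who plans a patrol, acts first and then sees how others react. When the reaction is unknown, it has to be learned during play. Sessa et al. [1] model this as a repeated game between a *learner* and an *opponent* whose response function lies in a reproducing kernel Hilbert space (RKHS). Their algorithm, StackelUCB, runs multiplicative weights on optimistic reward estimates and has sublinear regret against adaptively chosen opponent types.

The argument in [1] is brief because its main steps are cited. The hardest is a confidence bound for kernel ridge regression that holds at all inputs and all times. Its standard proof passes to a covariance operator in feature space, controls a self-normalized martingale there, and translates the result back to kernel matrices.

We avoid this detour. If each noise variable is given its own coordinate, the observations become exact inner products with one fixed vector. Bessel's inequality for that vector bounds the estimation error, and the random part of the bound is a sum of *scalar* log-likelihood ratios, up to the log-determinant. The same orthogonalization also bounds the sum of the variances.

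**Related work.** Optimistic multiplicative weights come from [2], and our regret decomposition follows [1]. The confidence bound cited in [1] is due to Abbasi-Yadkori [3, 4], with related bounds in [5, 6]. The variance bound is from [5, 6]. Our treatment of the weight update is the textbook one [7], written out in full.

The shortest derivations of the confidence bound that we know are those of Kirschner et al. [8] and Maran and Szepesvári [9, Lemma C.2]. The former compare multivariate Gaussian prior and posterior densities. The latter use rank-one updates of the covariance operator and a one-dimensional Gaussian average in each round. We also use such an average, which is an instance of the sequential mixing described in [8]. The radius we obtain is that of Flynn and Reeb [10], who derive it from a multivariate Gaussian mixture and a confidence ellipsoid.

Our deterministic lemma also has precedents. Ridge regression is known to be interpolation in an enlarged space [11, Section 6.4]. Lahr et al. [12, Lemma 1] extend the Golomb–Weinberger interpolation bound [13] to noisy data by solving a constrained optimization problem. Zhdanov and Kalnishkan [14] express the ridge objective through online prediction errors and factor the kernel determinant. Our Lemma 4 amounts to a combination of these last two results. What we add is one short orthogonality argument for the combination, and its use in place of the feature-space analysis.

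**Contributions.**

- We give a self-contained proof of the regret theorem of [1] that uses no covariance operator, matrix inversion identity or multivariate integral.
- The proof permits a smaller confidence parameter and an arbitrary set of types.
- We show that the parameter printed in [1] can cause linear regret for every $\lambda>1$, so that it has to be corrected.

## 2 Problem Setup

The learner has a finite action set $\mathcal X$ with $|\mathcal X|\ge2$. The opponent has a set of types $\Theta$ and an unknown response function $b:\mathcal X\times\Theta\to\mathbb R$. We write $z=(x,\theta)$ and $z_t=(x_t,\theta_t)$. Round $t$ proceeds as follows.

1. The learner forms a distribution $\mathbf p_t$ on $\mathcal X$. An adversary who knows $\mathbf p_t$ and the past picks $\theta_t$.
2. The learner draws $x_t\sim\mathbf p_t$ and earns $r(x_t,b(z_t))$, where $r$ is known.
3. The learner sees $\theta_t$ and the noisy response $y_t=b(z_t)+\epsilon_t$.

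As in the protocol and proof of [1], rewards are evaluated at the true response, and the regret is

$$R(T)=\max_{x\in\mathcal X}\sum_{t=1}^T r\big(x,b(x,\theta_t)\big)-\sum_{t=1}^T r\big(x_t,b(z_t)\big).$$

Let $\mathcal G_t$ be the $\sigma$-field generated by $(z_i,y_i)_{i<t}$ and $\theta_t$, and let $\mathcal F_t$ be generated by $\mathcal G_t$ and $x_t$. Given $\mathcal G_t$, the action $x_t$ has law $\mathbf p_t$.

**Regularity assumptions.** The function $b$ belongs to the RKHS $\mathcal H_k$ of a known kernel with $k(z,z)\le1$, and $\|b\|_k\le B$. The reward $r:\mathcal X\times\mathbb R\to[0,1]$ is $L_r$-Lipschitz in its second argument. The noise satisfies

$$\mathbb E\big[e^{\zeta\epsilon_t}\mid\mathcal F_t\big]\le e^{\zeta^2\sigma^2/2}\qquad\text{for all }\zeta\in\mathbb R. \tag{1}$$

## 3 Proposed Approach

After $n$ observations, let $K_n=[k(z_i,z_j)]_{i,j\le n}$, $k_n(z)=[k(z,z_i)]_{i\le n}$ and $\mathbf y_n=[y_i]_{i\le n}$. For $\lambda>0$, the ridge estimate and its variance are

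$$\mu_n(z)=k_n(z)^\top(K_n+\lambda I_n)^{-1}\mathbf y_n,\qquad \sigma_n^2(z)=k(z,z)-k_n(z)^\top(K_n+\lambda I_n)^{-1}k_n(z), \tag{2}$$

with $\mu_0=0$ and $\sigma_0^2(z)=k(z,z)$. Our indices count observations, so round $t$ uses index $t-1$. (The algorithm in [1] labels the same quantities by $t$.)

For $\delta\in(0,1)$, put

$$\ell_n=2\log\tfrac1\delta+\log\det(I_n+K_n/\lambda),\qquad \rho_n=\sqrt{B^2+\sigma^2\ell_n/\lambda}.$$

The *maximum information gain* is $\gamma_T=\sup_{z_1,\dots,z_T}\frac12\log\det(I_T+K_T/\lambda)$.

### 3.1 The StackelUCB Algorithm

**Algorithm 1** (StackelUCB [1]). Start from the uniform distribution $\mathbf p_1$. For $t=1,\dots,T$:

1. Draw $x_t\sim\mathbf p_t$, and observe $\theta_t$ and $y_t$.
2. For each $x\in\mathcal X$, compute the optimistic reward
$$\tilde r_t(x)=\max\big\{r(x,y):\ |y-\mu_{t-1}(x,\theta_t)|\le\beta_{t-1}\sigma_{t-1}(x,\theta_t)\big\}.$$
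3. Set $\mathbf p_{t+1}[x]\propto\mathbf p_t[x]\,e^{\eta\tilde r_t(x)}$.

We call a nondecreasing sequence $(\beta_n)_{n\ge0}$ *admissible* if each $\beta_n$ is a function of the first $n$ observations and $\beta_n\ge\rho_n$.

**Theorem 1.** *Let $\lambda\ge1$ and $\delta\in(0,1)$. Run StackelUCB with an admissible sequence $(\beta_n)$ and $\eta=\sqrt{8\log|\mathcal X|/T}$. With probability at least $1-2\delta$,*

$$R(T)\le\sqrt{\tfrac12T\log|\mathcal X|}+\sqrt{\tfrac12T\log\tfrac1\delta}+4L_r\beta_T\sqrt{T\lambda\gamma_T}. \tag{3}$$

The sequence $\ell_n$ is nondecreasing by (6) below. Hence $\rho_n$ is admissible, and so is the usual, larger choice

$$\beta_n=B+\sigma\sqrt{\ell_n/\lambda}. \tag{4}$$

At $\lambda=1$, (4) is exactly the parameter of [1, Theorem 1], and (3) is exactly its conclusion. Section 3.3 treats $\lambda>1$.

The whole proof is in Appendices A and B. To see what it saves, consider a proof that works with the operator $V_n=\lambda I+\sum_{t\le n}k(\cdot,z_t)\otimes k(\cdot,z_t)$. Such a proof takes five algebraic steps:

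1. It rewrites (2) in terms of $V_n^{-1}$.
2. It identifies $\det(V_n/\lambda)$ with $\det(I_n+K_n/\lambda)$.
3. It evaluates a multivariate Gaussian integral, or updates $V_n^{-1}$ by the Sherman–Morrison formula.
4. It converts a bound in a weighted norm into a pointwise error bound.
5. It factors the determinant to sum the variances.

Lemma 4 replaces all five with one orthogonalization, starting directly from (2).

### 3.2 Single Opponent Type

When the type is fixed and known, the learner can compute $\tilde r_t$ before acting and need not randomize.

**Corollary 2.** *Suppose $\theta_t=\bar\theta$ for all $t$, let $\lambda\ge1$, and let $(\beta_n)$ be admissible. If the learner plays $x_t\in\arg\max_x\tilde r_t(x)$, then $R(T)\le4L_r\beta_T\sqrt{T\lambda\gamma_T}$ with probability at least $1-\delta$.*

### 3.3 Choice of the Confidence Parameter

The parameter printed in [1] is

$$\beta_n^{\circ}=\sigma\lambda^{-1}\sqrt{\ell_n}+\lambda^{-1/2}B, \tag{5}$$

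which is (4) divided by $\sqrt\lambda$. For $\lambda>1$, the resulting interval can miss $b(z)$ before any data are seen. This invalidates the regret bound itself, and not only its proof.

**Proposition 3.** *For every $\lambda>1$ and $\delta\in(0,\frac12)$, there is a game satisfying the assumptions of Section 2 with the following property. If StackelUCB uses (5) and the step size of Theorem 1, then its regret is linear in $T$, and (3) fails, with probability tending to one as $T\to\infty$.*

The printed statement therefore cannot be proved for $\lambda>1$. Theorem 1 proves it for all $\lambda\ge1$ once (5) is multiplied by $\sqrt\lambda$.

## 4 Conclusions

The regret guarantee of StackelUCB follows from Bessel's inequality, a one-dimensional Gaussian convolution and the usual exponential-weights calculation. The results of Appendix A do not involve the game, so they can also be used for other algorithms built on the estimates (2).

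## Broader Impact

This work is theoretical. Its practical consequence is that implementations with $\lambda>1$ should use an admissible parameter such as (4) if they rely on the stated guarantee.

---

# Supplementary Material

The only tail bound we use is **Ville's inequality** [15]. Let $(\mathcal A_t)$ be a filtration, and let $W_t\ge0$ be $\mathcal A_{t+1}$-measurable with $\mathbb E[W_t\mid\mathcal A_t]\le1$. Then, with probability at least $1-\delta$, we have $\prod_{t\le n}W_t\le1/\delta$ for all $n$. This is Markov's inequality for the product, stopped when it first exceeds $1/\delta$.

## A RKHS Regression and Confidence Lemma

Define

$$s_t=\frac{\sigma_{t-1}^2(z_t)}{\lambda},\qquad d_t=b(z_t)-\mu_{t-1}(z_t),\qquad D_t=\epsilon_t^2-\frac{(d_t+\epsilon_t)^2}{1+s_t}.$$

**Lemma 4.** *For all data sequences, all $n\ge0$ and all $z$,*

$$\det(I_n+K_n/\lambda)=\prod_{t\le n}(1+s_t), \tag{6}$$

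$$\big(b(z)-\mu_n(z)\big)^2\le\sigma_n^2(z)\Big(\|b\|_k^2+\frac1\lambda\sum_{t\le n}D_t\Big). \tag{7}$$

*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. In the Hilbert space $\mathcal H_k\oplus\mathbb R^n$, set

$$v(z)=\big(k(\cdot,z),\,0\big),\qquad v_t=\big(k(\cdot,z_t),\,\sqrt\lambda\,e_t\big),\qquad u=\Big(b,\ \tfrac1{\sqrt\lambda}\textstyle\sum_{t\le n}\epsilon_te_t\Big).$$

Then $\langle u,v(z)\rangle=b(z)$ and $\langle u,v_t\rangle=y_t$, and $v_1,\dots,v_j$ have Gram matrix $K_j+\lambda I_j$.

Let $w_j(z)$ be the component of $v(z)$ orthogonal to $v_1,\dots,v_j$. The normal equations give $w_j(z)=v(z)-\sum_{i\le j}a_iv_i$ with $a=(K_j+\lambda I_j)^{-1}k_j(z)$. Taking inner products with $u$ and with $v(z)$, and comparing with (2), we get

$$\langle u,w_j(z)\rangle=b(z)-\mu_j(z),\qquad\|w_j(z)\|^2=\sigma_j^2(z).$$

The vector $(0,e_t)$ is orthogonal to $v(z_t)$ and to $v_1,\dots,v_{t-1}$. Gram–Schmidt applied to $v_1,\dots,v_n$ therefore produces $q_t=w_{t-1}(z_t)+(0,\sqrt\lambda\,e_t)$, with

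$$\langle u,q_t\rangle=d_t+\epsilon_t,\qquad\|q_t\|^2=\lambda(1+s_t).$$

The Gram determinant $\det(K_n+\lambda I_n)$ equals $\prod_{t\le n}\|q_t\|^2$, which is (6).

If $w_n(z)=0$, both sides of (7) vanish. Otherwise, Bessel's inequality for $u$ and the orthogonal family $q_1,\dots,q_n,w_n(z)$ reads

$$\sum_{t\le n}\frac{(d_t+\epsilon_t)^2}{\lambda(1+s_t)}+\frac{\big(b(z)-\mu_n(z)\big)^2}{\sigma_n^2(z)}\le\|b\|_k^2+\frac1\lambda\sum_{t\le n}\epsilon_t^2,$$

which is (7). ∎

**Lemma 5.** *With probability at least $1-\delta$, $\;|b(z)-\mu_n(z)|\le\rho_n\sigma_n(z)$ for all $n\ge0$ and all $z$.*

*Proof.* By (7), it suffices to show that $\sum_{t\le n}D_t\le\sigma^2\ell_n$ for all $n$. If $\sigma=0$, then $\epsilon_t=0$ and $D_t\le0$, so assume $\sigma>0$.

Condition on $\mathcal F_t$, which fixes $d_t$ and $s_t$. Let $\varphi$ be the density of $N(0,\sigma^2)$, and let $G\sim N(-d_t,\sigma^2s_t)$ be an auxiliary variable independent of $\epsilon_t$. Variances add under convolution, so $\mathbb E_G\,\varphi(\cdot-G)$ is the density of $N(-d_t,\sigma^2(1+s_t))$. Hence

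$$W_t:=\frac{e^{D_t/(2\sigma^2)}}{\sqrt{1+s_t}}=\frac{\mathbb E_G\,\varphi(\epsilon_t-G)}{\varphi(\epsilon_t)}=\mathbb E_G\exp\Big(\frac{G\epsilon_t}{\sigma^2}-\frac{G^2}{2\sigma^2}\Big).$$

Tonelli's theorem and (1) with $\zeta=G/\sigma^2$ give $\mathbb E[W_t\mid\mathcal F_t]\le1$. By Ville's inequality and (6), with probability at least $1-\delta$, for all $n$,

$$\sum_{t\le n}D_t\le\sigma^2\Big(2\log\tfrac1\delta+\sum_{t\le n}\log(1+s_t)\Big)=\sigma^2\ell_n.\qquad∎$$

## B Proof of Theorem 1

Let $m_t=\sum_x\mathbf p_t[x]\,\tilde r_t(x)$, and let $x^\star$ attain the maximum in the definition of $R(T)$. On the event of Lemma 5, every interval in Algorithm 1 contains the true response, so $r(x^\star,b(x^\star,\theta_t))\le\tilde r_t(x^\star)$. On that event,

$$R(T)\le\underbrace{\sum_{t=1}^T\big(\tilde r_t(x^\star)-m_t\big)}_{R_1}+\underbrace{\sum_{t=1}^T\big(m_t-\tilde r_t(x_t)\big)}_{R_2}+\underbrace{\sum_{t=1}^T\big(\tilde r_t(x_t)-r(x_t,b(z_t))\big)}_{R_3}.$$

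Put $\Lambda_t(a)=\log\sum_x\mathbf p_t[x]\,e^{a\tilde r_t(x)}$. We have $\Lambda_t(0)=0$ and $\Lambda_t'(0)=m_t$. Also $\Lambda_t''\le\frac14$, since it is the variance of a $[0,1]$-valued variable under a tilted law. Taylor's theorem gives Hoeffding's bound

$$\Lambda_t(a)\le am_t+a^2/8\qquad\text{for all }a\in\mathbb R. \tag{8}$$

**The term $R_1$.** Unrolling the weight update and applying (8) at $\eta$,

$$0\ge\log\mathbf p_{T+1}[x^\star]=-\log|\mathcal X|+\sum_{t=1}^T\big(\eta\tilde r_t(x^\star)-\Lambda_t(\eta)\big)\ge-\log|\mathcal X|+\eta R_1-\frac{T\eta^2}8.$$

With the chosen $\eta$, this says $R_1\le\sqrt{\frac12T\log|\mathcal X|}$.

**The term $R_2$.** Let $a=\sqrt{8\log(1/\delta)/T}$. The function $\tilde r_t$ is $\mathcal G_t$-measurable, and $x_t\sim\mathbf p_t$ given $\mathcal G_t$. So (8) at $-a$ shows that $\exp\big(a(m_t-\tilde r_t(x_t))-a^2/8\big)$ has conditional mean at most one. By Ville's inequality, with probability at least $1-\delta$,

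$$R_2\le\frac{\log(1/\delta)}a+\frac{Ta}8=\sqrt{\tfrac12T\log\tfrac1\delta}.$$

**The term $R_3$.** On the event of Lemma 5, both $b(z_t)$ and the maximizer defining $\tilde r_t(x_t)$ lie in an interval of length $2\beta_{t-1}\sigma_{t-1}(z_t)\le2\beta_T\sqrt{\lambda s_t}$. Since $s_t\le k(z_t,z_t)/\lambda\le1$, we have $s_t\le2\log(1+s_t)$. Thus (6) gives $\sum_{t\le T}s_t\le4\gamma_T$. By the Lipschitz assumption and Cauchy–Schwarz,

$$R_3\le2L_r\beta_T\sum_{t=1}^T\sqrt{\lambda s_t}\le4L_r\beta_T\sqrt{T\lambda\gamma_T}. \tag{9}$$

The two events hold together with probability at least $1-2\delta$, and adding the three bounds gives (3). ∎

## C Proof of Corollary 2

On the event of Lemma 5, $r(x^\star,b(x^\star,\bar\theta))\le\tilde r_t(x^\star)\le\tilde r_t(x_t)$, so $R(T)\le R_3$. The proof of (9) does not use how $x_t$ was selected, so (9) applies. ∎

## D Proof of Proposition 3

Take $\mathcal X=\Theta=\{0,1\}$, $k(z,z')=x\theta x'\theta'$ and $b(z)=x\theta$. Then $b=k(\cdot,(1,1))$ has norm $B=1$. Since $\lambda>1$, we can fix $\sigma>0$ so small that

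$$c:=\lambda^{-1/2}+\sigma\lambda^{-1}\sqrt{2\log(1/\delta)}<1.$$

Let the noise satisfy (1). Set $r(0,y)=c$ and $r(1,y)=\min\{|y|,1\}$, so that $L_r=1$. The adversary plays $\theta_t=0$ for $t\le m:=\lceil T^{2/3}\rceil$ and $\theta_t=1$ afterwards.

As long as $(1,1)$ is not among $z_1,\dots,z_n$, both $K_n$ and $k_n(\cdot)$ vanish. Then $\mu_n=0$, $\sigma_n(z)=x\theta$ and $\beta_n^\circ=c$. Until $(1,1)$ occurs, the optimistic rewards are therefore $\tilde r_t(0)=c$ and $\tilde r_t(1)=c\,\theta_t$.

It follows that $\mathbf p_t[1]/\mathbf p_t[0]=e^{-\eta cm}$ in every round $t>m$ before which $(1,1)$ has not occurred. The probability that $(1,1)$ occurs by round $T$ is thus at most $Te^{-\eta cm}$. This tends to zero, because $\eta m$ is of order $T^{1/6}$.

If $(1,1)$ does not occur, the learner earns at most $cT$, while the fixed action $1$ earns $T-m$. Hence

$$R(T)\ge(1-c)T-\lceil T^{2/3}\rceil.$$

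On the same event $\beta_T^\circ=c$, and $\gamma_T=\frac12\log(1+T/\lambda)$. The right-hand side of (3) is therefore $O(\sqrt{T\log T})$, and (3) fails for all large $T$. ∎
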